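# The Time–Signal Trade-off in Low-Rank Principal Eigenmatrix Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank principal eigenmatrix analysis estimates the top eigenvector of a $p^2\times p^2$ matrix, assuming that this vector has rank $r$ when folded into a $p\times p$ matrix. The convergence theorem of Balasubramanian, Chen, Fan and Wu requires a starting point already correlated with the answer. We remove this requirement. Let $\Delta$ be the eigengap and $\sigma$ the noise level. Whenever $\Delta\gtrsim\sigma\sqrt{rp}$, our estimator attains the minimax error $\sigma\sqrt{rp}/\Delta$, whatever the rest of the spectrum. It runs in polynomial time if $\Delta\gtrsim\sigma p$. Otherwise the time is multiplied by $\exp(O(D\log(2+p/D)))$, where $D=(rp\sigma/\Delta)^2$. In that regime, we prove that polynomials of degree $cD$ cannot detect the signal. This establishes the conjectured statistical–computational gap in the low-degree model and determines its size at every rank, up to a logarithm.

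## 1 Introduction

Principal component analysis (PCA) is inconsistent in high dimensions unless the leading eigenvector is structured. The most studied structure is sparsity. Balasubramanian, Chen, Fan and Wu (2019), henceforth BCFW, proposed another: the eigenvector, reshaped into a matrix, has low rank. Adapting Yuan and Zhang (2013), they proved local convergence of a rank-truncated power method. They asked whether a suitable initializer can be computed, and conjectured a statistical–computational gap.

Later work treats related questions. Wang, Lou and Pananjady (2023) study projected power methods over finite unions of subspaces in a spiked identity model. Kumar, Sarkar, Tian and Zhang (2026) obtain global convergence for sparse PCA with a general covariance by restarting from each coordinate vector. Ding, Kunisky, Wein and Bandeira (2019) give a time–signal trade-off for spiked sparse PCA.

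The closest work concerns tensor PCA. With $r=1$, a rank-one signal matrix and Gaussian noise, our problem is a form of order-four tensor PCA, whose trade-off is known (Bhattiprolu, Guruswami and Lee, 2017; Wein, El Alaoui and Moore, 2019; Kunisky, Wein and Bandeira, 2019). Kothari and Xu (2025) removed the logarithmic loss from its signal strength at levels up to a small power of $p$. We claim no new trade-off in that special case.

This paper obtains the trade-off for every rank and an arbitrary signal matrix. It covers dependent sub-Gaussian noise and Gaussian sample covariance matrices, and the final error is minimax optimal. Two examples illustrate the result.

**Example 1 (Covariance matrices).** Suppose that the top eigenvalue is twice the second and that we have $n$ samples. Accurate estimation is possible for $n\gtrsim rp$ and takes polynomial time for $n\gtrsim p^2$. In between, our running time is $\exp(\tilde O(r^2p^2/n))$, and polynomial tests need degree of order $r^2p^2/n$.

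**Example 2 (A threshold created by rank).** Consider a single spike in Gaussian noise. For bounded $r$, polynomial time suffices at any fixed fraction of the spectral threshold $\Delta=\sigma p$. For $1\ll r\ll p$, polynomial time suffices at $(1+\epsilon)\sigma p$, but degree of order $\epsilon r^2$ is necessary at $(1-\epsilon)\sigma p$.

**Organization:** §2 gives the model and algorithms, §3 the guarantees, and §4 the remaining questions. The longer proofs are in the appendices.

**Notation:** We identify $x\in\mathbb R^{p^2}=\mathbb R^p\otimes\mathbb R^p$, $p\ge2$, with a $p\times p$ matrix. Its Frobenius and nuclear norms are $\|x\|$ and $\|x\|_*$. The set of unit vectors of rank at most $k$ is $\mathcal R_k$. The normalized truncated SVD $\Pi_r(x)$ is a nearest point to $x$ in $\mathcal R_r$. For symmetric $F\in\mathbb R^{p^2\times p^2}$, put
$$\rho_k(F)=\max_{x,y\in\mathcal R_k}x^\top Fy .$$
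The matrix $G$ is a $p^2\times p^2$ GOE matrix, with variance 1 off the diagonal and 2 on it. The letters $C,c$ denote positive absolute constants.

## 2 Eigenmatrix Analysis Without an Initializer

### 2.1 The Model and The Problem

We observe a symmetric matrix $A=\bar A+E$. The top eigenvalue $\lambda$ of $\bar A$ is separated from the others by a gap $\Delta$, and we wish to estimate its eigenvector $\bar x\in\mathcal R_r$, where $r\le p$. Exhaustive search over $\mathcal R_r$ takes time exponential in $rp$.

### 2.2 Algorithms for Solving the Problem

Our initializer uses a computable upper bound on $\rho_r$.

**Definition 1 (Certificate).** A linear map $\mathcal L$ from symmetric $p^2\times p^2$ matrices to symmetric $M\times M$ matrices is a *certificate of size $M$* if $\rho_r(F)\le\|\mathcal L(F)\|_{\rm op}$ for all $F$.

For $1\le\ell\le p$, let $\mathcal S_\ell=\mathrm{Sym}^\ell(\mathbb R^p)\otimes\mathrm{Sym}^\ell(\mathbb R^p)$, a space of tensors with $\ell$ row positions and $\ell$ column positions. The operator $K_\ell(F)$ on $\mathcal S_\ell$ applies $F$ to the first row and column positions and then projects orthogonally onto $\mathcal S_\ell$. On polynomials of bidegree $(\ell,\ell)$ it equals $\ell^{-2}\sum F_{ab,cd}\,u_av_b\,\partial_{u_c}\partial_{v_d}$, so its entries are explicit. It is a symmetric extension (Doherty, Parrilo and Spedalieri, 2004), or bosonic Kikuchi matrix (Hastings, 2020).

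For $1\le j\le r$, let $\mathcal N_j$ be the $1/6$-net of $\mathcal R_j$ from Lemma 3. That lemma shows that the following are certificates:
$$\text{(i) } F,\qquad \text{(ii) } 4rK_\ell(F),\qquad \text{(iii) } 2\lceil r/j\rceil\,\mathrm{diag}(x^\top Fy)_{x,y\in\mathcal N_j}.$$

**Algorithm 1 (Initializer).** Maximize $\langle A,Z\rangle$, to additive accuracy $\Delta/10$, subject to
$$Z\succeq0,\qquad \operatorname{tr}Z=1,\qquad Z=\mathcal L^*(W),\qquad \|W\|_*\le2 .$$
Return a top unit eigenvector $x_0$ of $Z$.

This program and its analysis are modeled on the sparse PCA relaxation (d'Aspremont et al., 2007; Vu et al., 2013).

To refine $x_0$, we use *power steps in a closed convex cone* $\mathcal C$:
$$x\leftarrow P_{\mathcal C}(Ax)/\|P_{\mathcal C}(Ax)\|.$$
Here $P_{\mathcal C}$ is Euclidean projection, and $x$ is left unchanged if the projection vanishes. Deshpande, Montanari and Richard (2014) and Yi and Neykov (2020) study this step when the model supplies the cone. We build the cones from the current estimate and shrink them in epochs, as Agarwal, Negahban and Wainwright (2012) do with norm balls.

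**Algorithm 2 (Anchored cone power method).** The inputs are $A$, a unit vector $x_0$, and integers $k\ge r$ and $T$.

1. Let $\mathcal C_0=\{w:\|w\|_*\le\sqrt k\,\langle x_0,w\rangle\}$. Starting from the normalization of $P_{\mathcal C_0}x_0$, take $T$ power steps in $\mathcal C_0$. Apply $\Pi_r$ to obtain $a_1$.
2. For $j=1,2,\dots$, let $\beta_j=2^{-j-1}$ and
$$\mathcal C_j=\{t(a_j+h):t\ge0,\ \|h\|\le\beta_j,\ \|h\|_*\le\sqrt{2r}\,\beta_j\}.$$
Starting from $a_j$, take $T$ power steps in $\mathcal C_j$. Apply $\Pi_r$ to obtain $a_{j+1}$.

Each projection is a semidefinite program of size polynomial in $p$. We treat these projections and SVDs as exact polynomial-time operations.

## 3 Theoretical Analysis

**Assumption 1.** We have $\bar A\bar x=\lambda\bar x$ with $\bar x\in\mathcal R_r$. All other eigenvalues of the symmetric matrix $\bar A$ have modulus at most $\lambda-\Delta$, where $\Delta>0$.

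**Assumption 2.** One of the following holds, with $\sigma>0$.

- **(S)** $\mathbb E\exp\langle E,F\rangle\le\exp(\sigma^2\|F\|_F^2)$ for all symmetric $F$.
- **(W)** $A=n^{-1}\sum_{i\le n}y_iy_i^\top$ with independent $y_i\sim N(0,\bar A)$, and $\sigma^2=\lambda(\lambda-\Delta)/n$.

**Remark 1.** Assumption 1 is the signal assumption of BCFW. Condition (S) includes $E=\sigma G$ and allows dependent entries. We do not use BCFW's assumption on the eigenmatrices of $E$.

The guarantee for the initializer is deterministic.

**Proposition 1.** *Under Assumption 1, if $\|\mathcal L(E)\|_{\rm op}\le\Delta/20$, then Algorithm 1 returns $x_0$ with $\langle x_0,\bar x\rangle^2\ge1/2$. It takes time polynomial in $M$, $p$ and $\log(2\lambda/\Delta)$.*

*Proof.* The compact convex set $\mathcal B=\{\mathcal L^*(W):\|W\|_*\le1\}$ has support function $\|\mathcal L(\cdot)\|_{\rm op}\ge\rho_r$. It therefore contains $(xy^\top+yx^\top)/2$ for all $x,y\in\mathcal R_r$. In particular, $\bar x\bar x^\top$ is feasible. Since $\bar A\preceq(\lambda-\Delta)I+\Delta\bar x\bar x^\top$,
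$$\Delta(1-\bar x^\top Z\bar x)\le\langle\bar A,\bar x\bar x^\top-Z\rangle\le\langle E,Z-\bar x\bar x^\top\rangle+\frac\Delta{10}\le3\|\mathcal L(E)\|_{\rm op}+\frac\Delta{10}\le\frac\Delta4 .$$
Thus all eigenvalues of $Z$ except the first are at most $1/4$, and $3/4\le\bar x^\top Z\bar x\le\langle x_0,\bar x\rangle^2+1/4$.

The set $\mathcal B$ also contains every symmetric matrix of entrywise $\ell_1$ norm at most 1. Hence every trace-one symmetric matrix within Frobenius distance $p^{-2}$ of $I/p^2$ is feasible. The feasible set is bounded, and $\|A\|_{\rm op}\le\lambda+p\Delta$ by Lemma 2 in the appendix. The ellipsoid method gives the stated time. ∎

The next lemma controls the noise. *High probability* means at least $1-Ce^{-cp}$ under (S), and at least $1-Ce^{-c\min(n,p)}$ under (W).

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $\Delta\ge\sigma\sqrt{rp}$. With high probability, we can write $A=\bar A'+E'$ with the following properties. The matrix $\bar A'$ satisfies Assumption 1 with eigenvector $\bar x$, gap $\Delta/2$ and top eigenvalue at most $2\lambda$. For all $1\le j,\ell\le p$,*
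$$\rho_j(E')\le C\Big(\sigma\sqrt{jp}+\frac{\sigma^2jp}{\Delta}\Big),\qquad \|K_\ell(E')\|_{\rm op}\le C\Big(\frac{\sigma p}{\sqrt\ell}+\frac{\sigma^2p^2}{\ell\Delta}\Big).$$

Our main result follows. Recall that $D=(rp\sigma/\Delta)^2$.

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ such that the following hold under Assumption 1.*

*(a) (Arbitrary noise, given initializer.) Suppose that*
$$\Delta\ge C_1\rho_k(E),\qquad\langle x_0,\bar x\rangle\ge\max\{\sqrt{r/k},\ 8\rho_k(E)/\Delta\}.$$
*If $T\ge(2\lambda/\Delta)\log(24\sqrt{k/r})$, then Algorithm 2 satisfies*
$$\|a_j-\bar x\|\le2^{-j}+C\rho_r(E)/\Delta\qquad\text{for all }j\ge1.$$

*(b) (No initializer.) Suppose that Assumption 2 holds and $\Delta\ge C_0\sigma\sqrt{rp}$. Algorithms 1 and 2, tuned using only $p,r,\lambda,\Delta,\sigma$, return with high probability $\hat x\in\mathcal R_r$ such that*
$$\min_\pm\|\hat x\pm\bar x\|\le C\,\frac{\sigma\sqrt{rp}}{\Delta}$$
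*in time*
$$\mathrm{poly}\big(p,\lambda/\Delta,\log(\Delta/\sigma)\big)\cdot\exp\big(CD\log(2+p/D)\big).$$
*If $\Delta\ge C_0\sigma p$, the exponential factor can be omitted.*

*Proof.* The full proof is in Appendix A. It has four steps.

1. Lemmas 2 and 3 compare restricted norms and verify the certificates.
2. Lemma 4 shows that a cone power step contracts the angle to $\bar x$. This gives (a).
3. Lemma 5 bounds the Kikuchi matrix of a centered sample covariance without logarithmic loss, for all $\ell\le p$. This gives Lemma 1.
4. Choosing a certificate according to $D$ and applying Proposition 1 gives (b). ∎

**Remark 2 (Comparison with BCFW).** Their noise parameter is $\max_{x\in\mathcal R_k}|x^\top Ex|$, which lies between $\rho_k(E)/3$ and $\rho_k(E)$ for $k\ge2$. In their notation, $1-\gamma^2\le2\Delta/\lambda$. Their condition $\mu<1$ therefore forces an initial correlation of order at least $(\lambda/\Delta)\sqrt{r/k}$, and their limiting error bound is of order at least $(\lambda/\Delta)\rho_k(E)/\Delta$. At the cost of larger absolute constants, part (a) removes both factors $\lambda/\Delta$ and replaces $\rho_k$ by $\rho_r$ in the error. For GOE noise, this gains a factor of order at least $(\lambda/\Delta)^2$.

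The error in (b) is minimax optimal under (W). Restricting $\bar x$ to matrices supported on $r$ fixed rows gives unstructured PCA in dimension $rp$. Its minimax error has order $\min\{1,\sigma\sqrt{rp}/\Delta\}$ (Cai, Ma and Wu, 2013).

We next turn to the exponent $D$. Let $\bar x=UV^\top/\sqrt r$, where $U,V$ are independent uniform $p\times r$ matrices with orthonormal columns. Consider testing $\mathbb P$ against $\mathbb Q$ in two models.

- **Additive model.** $A=\Delta\bar x\bar x^\top+\sigma G$ against $A=\sigma G$.
- **Sampling model.** $n$ samples from $N(0,I+\Delta\bar x\bar x^\top)$ against $n$ samples from $N(0,I)$.

**Theorem 2.** *Let $\tilde p=p^2/(p+r+1)$. In the two models respectively, put*
$$\eta=\frac{\Delta^2}{\sigma^2\tilde p^2}\Big(1+\frac{2d}{r^2}\Big),\qquad \eta=\frac{n\Delta^2}{\tilde p^2}\Big(1+\frac{2d}{r^2}\Big)\Big(1+\frac{2d}n\Big).$$
*If $\eta<1$, every polynomial $f$ of degree at most $d$ in the data satisfies*
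$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big((1-\eta)^{-1/2}-1\big)\operatorname{Var}_{\mathbb Q}f .$$
*In particular, $\eta\le1/2$ when $\sigma\sqrt{rp}\le\Delta\le c\sigma p$ and $d\le cD$. For this last statement in the sampling model, we assume $\Delta\le1$ and set $\sigma^2=(1+\Delta)/n$, as in (W).*

Appendix B contains the proof. The degree $cD$ matches the exponent of Theorem 1 up to the factor $\log(2+p/D)$, which is bounded when $D\ge p$. The theorem also limits every possible certificate.

**Corollary 1.** *For any certificate of size $M$, with $m=\lceil\log M\rceil$,*
$$w:=\big(\mathbb E\|\mathcal L(G)\|_{\rm op}^{4m}\big)^{1/(4m)}\ge c\min\{p,\ rp/\sqrt m\}.$$

*Proof.* In the additive model, take $\sigma=1$, $\Delta=3w$ and $f=\operatorname{tr}\mathcal L(A)^{2m}$. Jensen's inequality gives $\mathbb E_{\mathbb P}f\ge9^mw^{2m}$, whereas $(\mathbb E_{\mathbb Q}f^2)^{1/2}\le e^mw^{2m}$. If $\eta\le1/2$, Theorem 2 would imply $9^m\le2e^m$, which is false. Hence $9w^2\tilde p^{-2}(1+4m/r^2)>1/2$. Finally, $\tilde p\ge p/3$. ∎

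**Remark 3 (Initializers yield tests).** In the additive model, let $G'$ be an independent copy of $G$. The matrices $A_\pm=A\pm\sigma G'$ have independent noises. Suppose that $x_0$ is computed from $A_+$ and is admissible, with $k\le p$, for Theorem 1(a) or for BCFW's theorem. The restricted noise norm has order $\sigma\sqrt{kp}$, so multiplying the two required lower bounds on the correlation gives $\Delta\langle x_0,\bar x\rangle^2\gtrsim\sigma\sqrt{rp}$. The statistic $x_0^\top A_-x_0$ has Gaussian noise of order $\sigma$, and so distinguishes $\mathbb P$ from $\mathbb Q$. Initialization is thus at least as hard as testing, up to a factor $\sqrt2$ in $\sigma$.

**Remark 4 (Example 2).** Let $r=o(p)$ and fix $\epsilon\in(0,1)$. At $\Delta=(1-\epsilon)\sigma p$, the quantity $\eta$ stays bounded away from 1 for $d\le\epsilon r^2/2$. At $\Delta=(1+\epsilon)\sigma p$, the top eigenvector of $A$ has squared overlap with $\bar x$ tending to $1-(1+\epsilon)^{-2}$ (Benaych-Georges and Nadakuditi, 2011). Theorem 1(a) then applies with $k=O_\epsilon(r)$, because $\rho_k(E)/\Delta\to0$.

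## 4 Discussion

Theorems 1 and 2 identify $(rp\sigma/\Delta)^2$ as the exponent governing initialization below the spectral threshold. The lower bounds are unconditional for polynomial tests and for certificates. For general algorithms, they are evidence of hardness and not a proof.

Two quantitative questions remain. The first is whether the factor $\log(2+p/D)$ is necessary. The second concerns sample covariances whose first eigenvalue is much larger than the second. Theorem 1 still gives the minimax error there, but we do not claim that its running time is optimal. We have not optimized the constants or tested the algorithms numerically.

## Appendix A Proof of Theorem 1

### A.1 Restricted Norms and Certificates

Let $N_k$ be the norm whose unit ball is the convex hull of $\mathcal R_k$. Then $|x^\top Fy|\le\rho_k(F)N_k(x)N_k(y)$.

**Lemma 2.** *We have $N_k(x)\le\|x\|+\|x\|_*/\sqrt k$. If $x$ has rank at most $mk$ for an integer $m$, then $N_k(x)\le\sqrt m\|x\|$. In particular, $\rho_{mk}\le m\rho_k$.*

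*Proof.* Split the SVD of $x$ into consecutive blocks $x_1,x_2,\dots$ of $k$ terms, in decreasing order. Then $N_k(x)\le\sum_i\|x_i\|$. The first bound follows from $\|x_{i+1}\|\le\|x_i\|_*/\sqrt k$, and the second from Cauchy–Schwarz. ∎

**Lemma 3.** *For $j\le p$, a $1/6$-net $\mathcal N_j\subset\mathcal R_j$ can be listed in time $e^{Cjp}$. The maps (i)–(iii) are certificates, of sizes at most $p^2$, $(2ep/\ell)^{2\ell}$ and $e^{Cjp}$ respectively.*

*Proof.* Write $x\in\mathcal R_j$ as $UV^\top$ with $U^\top U=I_j$ and $\|V\|_F=1$. For a constant $L\geq 1$, round the entries of $L\sqrt p\,U$ and $L\sqrt{pj}\,V$ to adjacent integers, independently and without bias. The first error matrix has bounded independent centered entries, so its expected operator norm is at most $C\sqrt p$. The second has Frobenius norm at most $\sqrt{pj}$.

Thus there are integer matrices $U',V'$, each of Frobenius norm at most $(L+1)\sqrt{pj}$, with
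$$\big\|U'V'^\top/(L^2p\sqrt j)-x\big\|\le C/L .$$
By volume comparison, there are $e^{O(pj)}$ pairs of integer matrices with these norms, and they can be listed coordinate by coordinate. For large $L$, their normalized nonzero products form the net.

Map (i) is clearly a certificate. For (iii), approximate a maximizing pair for $\rho_j(F)$ by net points. The differences have rank at most $2j$, so
$$\rho_j(F)\le\max_{x,y\in\mathcal N_j}|x^\top Fy|+\tfrac{2\sqrt2}6\rho_j(F).$$
Hence $\rho_j(F)$ is at most twice this maximum. Now use $\rho_r\le\lceil r/j\rceil\rho_j$.

For (ii), evaluating $K_\ell(F)$ on $u^{\otimes\ell}\otimes v^{\otimes\ell}$ shows that, for complex $u,v$,
$$|(u\otimes v)^*F(u\otimes v)|\le\|K_\ell(F)\|_{\rm op}\|u\|^2\|v\|^2 .$$
Given real unit vectors $u_1,u_2,v_1,v_2$, take $u=u_1+\omega u_2$ and $v=v_1+\omega'v_2$, with $\omega,\omega'$ independent and uniform on the unit circle. Then
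$$\mathbb E\big[\overline{\omega\omega'}\,(u\otimes v)^*F(u\otimes v)\big]=(u_1\otimes v_1)^\top F(u_2\otimes v_2),\qquad\mathbb E\|u\|^2\|v\|^2=4 .$$
Therefore $\rho_r(F)\le r\rho_1(F)\le4r\|K_\ell(F)\|_{\rm op}$. The size is $\binom{p+\ell-1}{\ell}^2\le(2ep/\ell)^{2\ell}$. ∎

### A.2 The Error Analysis of Algorithm 2

For a unit vector $x$, write
$$\cos x=\langle x,\bar x\rangle,\quad x^\perp=x-(\cos x)\bar x,\quad\sin x=\|x^\perp\|,\quad\tan x=\sin x/\cos x .$$
If $\cos x>0$, then $\|x-\bar x\|\le\tan x$. Since $\Pi_r(x)$ is a nearest point,
$$\|\Pi_r(x)-b\|\le2\|x-b\|\qquad(b\in\mathcal R_r).\tag{1}$$

**Lemma 4.** *Let $\mathcal C$ be a closed convex cone containing $\bar x$, and let $\theta,\zeta\in(0,1/2]$. Suppose that all unit $x,y\in\mathcal C$ satisfy*
$$|\bar x^\top Ex|\le\theta\Delta/4,\qquad|\langle y^\perp,Ex\rangle|\le\zeta^2\Delta/4 .$$
*If $x\in\mathcal C$ is a unit vector with $\cos x\ge\theta$, then its successor $x_+$ satisfies $\cos x_+\ge\theta$ and*
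$$\tan x_+-2\zeta\le\Big(1-\frac\Delta{2\lambda}\Big)\max\{\tan x-2\zeta,0\}.$$

*Proof.* Let $z=P_{\mathcal C}(Ax)$. The vector $Ax-z$ is orthogonal to $z$ and has nonpositive inner product with every point of $\mathcal C$. Hence
$$\langle z,\bar x\rangle\ge\bar x^\top Ax\ge(\lambda-\Delta/4)\cos x>0$$
and
$$\|z\|=x_+^\top Ax=(\cos x_+)\,\bar x^\top Ax+\langle x_+^\perp,Ax\rangle .$$
Multiply the last identity by $\cos x_+$. Its left side becomes $\langle z,\bar x\rangle$, so
$$(\sin x_+)^2\,\bar x^\top Ax\le\cos x_+\,\langle x_+^\perp,Ax\rangle\le\cos x_+\big[(\lambda-\Delta)\sin x_+\sin x+\zeta^2\Delta/4\big].$$
If $\sin x_+\le\zeta$, then $\tan x_+\le2\zeta$. Otherwise, using $\zeta/\cos x\le\zeta+\tan x$,
$$\tan x_+\le\frac{(\lambda-\Delta)\sin x+\zeta\Delta/4}{(\lambda-\Delta/4)\cos x}\le(1-q)\tan x+\frac{q\zeta}2,\qquad q=\frac{\Delta/2}{\lambda-\Delta/4}.$$
Since $\Delta/(2\lambda)\le q\le2/3$, the contraction follows. It implies $\tan x_+\le\max\{\tan x,1\}$, and hence $\cos x_+\ge\theta$. ∎

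*Proof of Theorem 1(a).* Take $C_1=24^3$ and abbreviate $\rho_k(E)$ to $\rho_k$.

**Epoch zero.** Since $\|\bar x\|_*\le\sqrt r$, we have $\bar x\in\mathcal C_0$. Every unit $x\in\mathcal C_0$ has $N_k(x)\le2$. Thus, for unit $x,y\in\mathcal C_0$,
$$|\bar x^\top Ex|\le2\rho_k,\qquad|\langle y^\perp,Ex\rangle|\le6\rho_k .$$
Lemma 4 applies with $\theta=\min\{1/2,\cos x_0\}$ and $\zeta=1/24$. Projecting $x_0$ onto $\mathcal C_0$ neither increases its norm nor decreases its inner product with $\bar x$. The starting cosine is therefore at least $\cos x_0$, and the starting tangent is at most $\sqrt{k/r}$. After $T$ steps the tangent is at most $1/8$. By (1), $\|a_1-\bar x\|\le1/4=\beta_1$.

**Contraction.** Put $\varepsilon=20160\rho_r/\Delta$ and $\beta=\beta_j$. Suppose that $\|a_j-\bar x\|\le\beta$ and $\beta\ge\varepsilon$. Since $\bar x-a_j$ has rank at most $2r$, we have $\bar x\in\mathcal C_j$. Every unit $x\in\mathcal C_j$ can be written as $t(\bar x+g)$, with
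$$t\le4/3,\qquad\|g\|\le2\beta,\qquad\|g\|_*\le2\sqrt{2r}\,\beta .$$
Since $x^\perp=t(g-\langle g,\bar x\rangle\bar x)$, Lemma 2 gives $N_r(x^\perp)\le10\beta$ and $N_r(x)\le7/2$. Consequently, for unit $x,y\in\mathcal C_j$,
$$|\bar x^\top Ex|\le\tfrac72\rho_r\le\Delta/8,\qquad|\langle y^\perp,Ex\rangle|\le35\beta\rho_r\le\beta^2\Delta/576 .$$
Apply Lemma 4 with $\theta=1/2$ and $\zeta=\beta/12$. Initially $\cos a_j\ge1/2$ and $\tan a_j\le2\beta$, so the final tangent is at most $\beta/4$. By (1), $\|a_{j+1}-\bar x\|\le\beta_{j+1}$.

**Stability.** Let $j_0$ be the first index with $\beta_{j_0}<\varepsilon$, or $\infty$ if there is none. We have shown that $\|a_j-\bar x\|\le\beta_j$ for $j\le j_0$. For every $j$, each unit vector of $\mathcal C_j$ is within $2\beta_j$ of $a_j$. Hence (1) gives $\|a_{j+1}-a_j\|\le4\beta_j$. Summing, we obtain $\|a_j-\bar x\|\le9\beta_{j_0}<9\varepsilon$ for $j\ge j_0$. ∎

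### A.3 The Noise Bounds

The next proof represents Gaussian variables by creation and annihilation operators. Basu, Kothari and Midha (2026) and Bandeira et al. (2026) use this representation to remove logarithms from norm bounds for Gaussian matrix series. Our matrix is quadratic in the Gaussian variables.

**Lemma 5.** *Let $z_1,\dots,z_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^{p^2}$, with $\Sigma\preceq I$. For $\ell\le p$, let $H=K_\ell\big(\sum_i(z_iz_i^\top-\Sigma)\big)$. Then*
$$\big(\mathbb E\|H\|_{\rm op}^{2p}\big)^{1/(2p)}\le C\big(p\sqrt{n/\ell}+p^2/\ell\big).$$
*Consequently, $\mathbb E\|K_\ell(G)\|_{\rm op}\le Cp/\sqrt\ell$.*

*Proof.* Add an independent $N(0,I-\Sigma)$ vector to $z_i$ to obtain $g_i$. Since $\mathbb E[g_ig_i^\top-I\mid z_i]=z_iz_i^\top-\Sigma$, Jensen's inequality reduces the claim to $\Sigma=I$.

**Decomposition.** Let $\alpha,\gamma$ range over $[p]^2$. Let $\partial_{i\alpha}$ be differentiation in $z_{i\alpha}$. Its adjoint in Gaussian $L^2$ is $\partial_{i\alpha}^*=z_{i\alpha}-\partial_{i\alpha}$, and
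$$\partial_{i\alpha}\partial_{i\gamma}^*=\partial_{i\gamma}^*\partial_{i\alpha}+\delta_{\alpha\gamma}.$$
Let $S_\alpha$ contract the first row and column positions of a tensor in $\mathcal S_\ell$ with $e_\alpha$. Then $K_{\alpha\gamma}:=K_\ell(e_\alpha e_\gamma^\top)=S_\alpha^\top S_\gamma$ and $\sum_\alpha K_{\alpha\alpha}=I$.

On $\mathcal S_\ell$-valued polynomials in $z$, multiplication by $H$ equals $H_1+H_2+H_3+H_3^*$, where
$$H_1=\sum_{i,\alpha,\gamma}K_{\alpha\gamma}\otimes\partial_{i\alpha}^*\partial_{i\gamma},\quad H_2=\sum_{i,\alpha,\gamma}K_{\alpha\gamma}\otimes\partial_{i\gamma}^*\partial_{i\alpha},\quad H_3=\sum_{i,\alpha,\gamma}K_{\alpha\gamma}\otimes\partial_{i\alpha}\partial_{i\gamma}.$$
The span of the Hermite polynomials of degree $m$ is isometric to $\mathrm{Sym}^m(\mathbb R^n\otimes\mathbb R^{p^2})$. Under this standard identification, $\sum_i\partial_{i\alpha}^*\partial_{i\gamma}$ is the sum, over the $m$ factors, of $I_n\otimes e_\alpha e_\gamma^\top$ acting on that factor. Thus $H_1$ and $H_2$ preserve Hermite degree. In degree $m$, the operator $H_2$ is a compression of a sum of $m$ swaps, so $\|H_2\|_{\rm op}\le m$.

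**The term $H_1$.** For two tensor positions $s,t$ of dimension $p$, let $J_{st}$ insert $\sum_ae_a\otimes e_a$ at those positions, and put $\Omega_{st}=J_{st}J_{st}^\top$. We have $J_{st}^\top J_{st}=pI$. For $t_1\ne t_2$, the map $J_{st_1}^\top J_{st_2}$ only relabels a position and has norm 1. Bounding the block Gram matrix by its row sums gives, for distinct positions,
$$\Big\|\sum_{h=1}^q\Omega_{st_h}\Big\|_{\rm op}\le p+q-1.\tag{2}$$

Label the row positions of $\mathcal S_\ell$ by $u_1,\dots,u_\ell$ and its column positions by $v_1,\dots,v_\ell$. Let $t',t''$ be the two positions of dimension $p$ in the $t$-th Hermite factor. In degree $m$, the operator $H_1$ is the compression of $\sum_{t\le m}\Omega_{u_1t'}\Omega_{v_1t''}$. The space $\mathcal S_\ell$ is symmetric in rows and columns separately, so $H_1$ is also the compression of the left side of
$$\frac1{\ell^2}\sum_t\Big(\sum_a\Omega_{u_at'}\Big)\Big(\sum_b\Omega_{v_bt''}\Big)\preceq\frac{p+\ell}{\ell^2}\sum_a\sum_t\Omega_{u_at'}\preceq\frac{(p+\ell)(p+m)}\ell\,I .$$
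Both inequalities use (2). The first also uses that the two bracketed operators are positive semidefinite and act on disjoint positions. Hence, in degrees at most $2p$,
$$0\preceq H_1\preceq B\,I,\qquad B=6p^2/\ell .$$

**The term $H_3$.** Set $X_i=\sum_\alpha S_\alpha\otimes\partial_{i\alpha}$ and $Y_i=\sum_\alpha S_\alpha\otimes\partial_{i\alpha}^*$. Then
$$H_3=\sum_iY_i^*X_i,\qquad\sum_iX_i^*X_i=H_1,\qquad\sum_iY_i^*Y_i=nI+H_2 .$$
Apply Cauchy–Schwarz to $H_3$ and add the bounds for $H_1$ and $H_2$. For polynomials $\phi,\psi$ of degree at most $2p$, this gives
$$|\langle\phi,H\psi\rangle_{L^2}|\le\Lambda\|\phi\|_{L^2}\|\psi\|_{L^2},\qquad\Lambda=B+2p+2\sqrt{B(n+2p)}.$$

**Moments.** For a constant unit vector $\psi$ and $q\le p$, the polynomial $H^q\psi$ has degree at most $2p$. Apply the last bound to the pairs $(H^q\psi,H^{q-1}\psi)$ to obtain $\|H^p\psi\|_{L^2}\le\Lambda^p$. Summing over an orthonormal basis of $\mathcal S_\ell$,
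$$\mathbb E\operatorname{tr}H^{2p}\le\dim(\mathcal S_\ell)\,\Lambda^{2p}\le16^p\Lambda^{2p}.$$
Since $2p\le B$, the first claim follows. For the second, $n^{-1/2}\sum_i(z_iz_i^\top-I)$ converges in law to $G$ as $n\to\infty$. Apply Fatou's lemma. ∎

*Proof of Lemma 1.* We use Talagrand's comparison theorem in the following form (Vershynin, 2018, §8.6). If $E$ satisfies (S) and $h$ is a seminorm with $h(F)\le\|F\|_F$, then with probability at least $1-2e^{-u^2}$,
$$h(E)\le C\sigma\big(\mathbb Eh(G)+u\big).$$

Under (S), take $E'=E$ and $u=\sqrt p$. Lemma 5 bounds $\mathbb E\|K_\ell(G)\|_{\rm op}$, and the net of Lemma 3 gives $\mathbb E\rho_j(G)\le C\sqrt{jp}$. A union bound over $j$ and $\ell$ finishes this case.

Under (W), put $\tau=\lambda-\Delta$ and $\Sigma=\bar A-\lambda\bar x\bar x^\top\preceq\tau I$. Write $y_i=\sqrt\lambda\,\xi_i\bar x+z_i$, with independent $\xi_i\sim N(0,1)$ and $z_i\sim N(0,\Sigma)$. Define
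$$\lambda'=\frac\lambda n\sum_i\xi_i^2,\qquad v=\frac{\sqrt\lambda}n\sum_i\xi_iz_i .$$
Then $A=\bar A'+E_1+E_2$, where
$$\bar A'=\lambda'\bar x\bar x^\top+\Sigma,\qquad E_1=\bar xv^\top+v\bar x^\top,\qquad E_2=\frac1n\sum_i(z_iz_i^\top-\Sigma).$$

The event $|\lambda'-\lambda|\le\Delta/2$ fails with probability at most $2\exp(-cn\Delta^2/\lambda^2)$. If $\tau\le\lambda/2$, then $n\Delta^2/\lambda^2\ge n/4$. Otherwise $n\Delta^2/\lambda^2\ge\Delta^2/(2\sigma^2)\ge p/2$. So the event has high probability, and on it $\bar A'$ is as required.

Conditionally on $\xi$ in this event, $v\sim N(0,\lambda'\Sigma/n)$. Hence $E_1$ satisfies (S) with parameter $2\sigma$, and the first case applies to it.

For $E_2$, use Bernstein's inequality on $\mathcal N_j\times\mathcal N_j$, and Lemma 5 with Markov's inequality. With high probability, for all $j,\ell$,
$$\rho_j(E_2)\le C\tau\Big(\sqrt{\frac{jp}n}+\frac{jp}n\Big),\qquad\|K_\ell(E_2)\|_{\rm op}\le C\tau\Big(\frac p{\sqrt{n\ell}}+\frac{p^2}{n\ell}\Big).$$
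Finally, $\tau/\sqrt n\le\sigma$ and $\tau/n=\sigma^2/\lambda\le\sigma^2/\Delta$. Take $E'=E_1+E_2$. ∎

### A.4 The Choice of Certificate

*Proof of Theorem 1(b).* Work on the event of Lemma 1. The hypothesis gives $C_0^2D\le rp$. In the three bounds below, $C$ does not depend on $C_0$.

If $\Delta\ge C_0\sigma p$, use certificate (i). Then $\|E'\|_{\rm op}=\rho_p(E')\le C\Delta/C_0$.

Otherwise, if $C_0^2D\le p$, use (ii) with $\ell=\lceil C_0^2D\rceil$. Then
$$\|\mathcal L(E')\|_{\rm op}\le C\Delta\Big(\sqrt{\frac D\ell}+\frac D{r\ell}\Big)\le\frac{2C\Delta}{C_0}.$$

In the remaining case, use (iii) with $j=\lceil C_0^2D/p\rceil\le r$. Then
$$\|\mathcal L(E')\|_{\rm op}\le\frac{4r}j\rho_j(E')\le C\Delta\Big(\sqrt{\frac D{jp}}+\frac D{rp}\Big)\le\frac{2C\Delta}{C_0}.$$

Choose $C_0$ so that all three bounds are at most $\Delta/(4C_1)$. Run Algorithm 1 with gap parameter $\Delta/2$. Proposition 1 gives $\langle x_0,\bar x\rangle\ge1/\sqrt2$, after changing the sign of $\bar x$ if necessary. Moreover,
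$$\rho_{2r}(E')\le2\|\mathcal L(E')\|_{\rm op}\le(\Delta/2)/C_1 .$$
Part (a) therefore applies to $\bar A'+E'$ with $k=2r$ and $T=O(\lambda/\Delta)$. Since $\rho_r(E')\le C\sigma\sqrt{rp}$, running $\lceil\log_2(\Delta/\sigma)\rceil$ epochs gives the stated error.

In the first case $M=p^2$. In the other two, Lemma 3 gives $\log M=O(\log p+D\log(2+p/D))$. This proves the running time. ∎

## Appendix B Proof of Theorem 2

Let $L^{\le d}$ be the projection in $L^2(\mathbb Q)$ of the likelihood ratio onto polynomials of degree at most $d$. By Cauchy–Schwarz,
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le(\|L^{\le d}\|^2-1)\operatorname{Var}_{\mathbb Q}f .$$
Let $R=\langle\bar x,\bar x'\rangle$ for two independent draws from the prior. We use the following formulas, valid for any prior on unit vectors (Kunisky, Wein and Bandeira, 2019; Bandeira, Kunisky and Wein, 2020; see Ding et al., 2019, §4.1). In the additive and sampling models respectively, $\|L^{\le d}\|^2$ equals
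$$\sum_{t\le d}\frac{\mathbb ER^{2t}}{t!}\Big(\frac{\Delta^2}{2\sigma^2}\Big)^t\qquad\text{and}\qquad\sum_{t\le d/2}\frac{\mathbb ER^{2t}}{t!}\Big(\frac{n\Delta^2}2\Big)^t\prod_{i=0}^{t-1}\Big(1+\frac{2i}n\Big).\tag{3}$$

It remains to bound the moments of $R$. By rotation invariance, $rR$ has the law of $\langle U_0,V_0\rangle$, where $U_0,V_0$ are the top $r\times r$ blocks of $U,V$.

A standard Gaussian $p\times r$ matrix has polar decomposition $\Gamma=US$, with $S$ independent of $U$ and $\mathbb ES=\kappa I$. A uniformly chosen singular value $s$ of $\Gamma$ satisfies
$$\mathbb Es=\kappa,\qquad\mathbb Es^2=p,\qquad\mathbb Es^4=p(p+r+1).$$
Hölder's inequality gives $(\mathbb Es^2)^3\le(\mathbb Es)^2\,\mathbb Es^4$, so $\kappa^2\ge\tilde p$.

Couple $U$ and $V$ in this way to independent Gaussian matrices, with top $r\times r$ blocks $\Gamma_1,\Gamma_2$. Then $\mathbb E[\langle\Gamma_1,\Gamma_2\rangle\mid U,V]=\kappa^2\langle U_0,V_0\rangle$. Given $\Gamma_1$, the inner product $\langle\Gamma_1,\Gamma_2\rangle$ is Gaussian with variance $\|\Gamma_1\|_F^2\sim\chi^2_{r^2}$. Jensen's inequality therefore yields
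$$\mathbb ER^{2t}\le\frac{\mathbb E\langle\Gamma_1,\Gamma_2\rangle^{2t}}{(r\tilde p)^{2t}}=\frac{(2t-1)!!}{\tilde p^{2t}}\prod_{i=0}^{t-1}\Big(1+\frac{2i}{r^2}\Big).$$
Substituting into (3) gives, in both models,
$$\|L^{\le d}\|^2\le\sum_{t\ge0}\frac{(2t-1)!!}{2^tt!}\,\eta^t=(1-\eta)^{-1/2}.$$

For the last assertion of the theorem, $\tilde p\ge p/3$ gives $\eta\le9(r^2+2d)/D$ in the additive model. In the sampling model with $\Delta\le1$, we have $n\Delta^2\le2\Delta^2/\sigma^2$ and $d\le D\le rp\le\Delta^2/\sigma^2\le n$. Hence $\eta\le54(r^2+2d)/D$. Since $r^2/D=\Delta^2/(\sigma p)^2\le c^2$ and $d/D\le c$, a small enough $c$ gives $\eta\le1/2$. ∎
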